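# A short proof of the optimal error exponent for classical antidistinguishability

Claude

*Autonomous unpublished manuscript*

**Abstract.** In classical antidistinguishability, one observes independent samples from one of finitely many probability measures and must name a measure that did not produce them. Mishra, Nussbaum, and Wilde proved that, for every strictly positive prior, the optimal error exponent is the multivariate Chernoff divergence. We give a short, self-contained proof of their theorem, on an arbitrary measurable space and with no assumption on the supports. After the usual change of measure, we take the $n$th root of each likelihood ratio instead of its logarithm. Its mean and variance can be computed exactly, and monotonicity of power means finishes the proof. We differentiate nothing, and we invoke no law of large numbers, minimax theorem, or large deviation theorem.

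## I. Introduction

Hypothesis testing asks which of $r$ candidate distributions generated the data. *Antidistinguishability*, also called *hypothesis exclusion*, asks only for one candidate that did not. For example, an inspector who samples a shipment from one of three factories may be asked to clear a single factory. The inspector errs only by clearing the factory that made the shipment.

Mishra, Nussbaum, and Wilde [MNW24] determined the exponential rate of the least probability of such an error as the number of samples grows. If the candidates have densities $p_1,\ldots,p_r$ with respect to $\mu$ and positive prior probabilities, the rate is

$$
-\ln\inf_{\mathbf s}\int d\mu\ p_1^{s_1}\cdots p_r^{s_r},
$$

where $\mathbf s$ ranges over probability vectors. It is easy to see that this rate is achievable. The work lies in showing that it is optimal, and that is the part we simplify.

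### A. Contributions

We reprove the main theorem of [MNW24] at full strength (Theorem 2), including the existence of the limit and the case of an infinite exponent. Optimality follows from two observations about the $n$th roots of the likelihood ratios, taken with respect to the measure tilted at a minimizing $\mathbf s$.

- Their means are at least the infimum above, directly by minimality.
- Their variances tend to zero, because a bounded monotone function has a one-sided limit.

Unequal supports and minimizers on the boundary of the simplex need no separate cases.

### B. Literature review

The case $r=2$ is due to Chernoff [Che52]. The proof for general $r$ in [MNW24], which builds on the appendix of [NS09], is the closest to ours. We keep its achievability argument, its restriction to the common support, and its choice of tilted measure. Tilting itself is the classical device of Esscher and Cramér. We replace everything after the tilt.

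Torgersen [Tor81] had earlier expressed, in terms of Hellinger transforms, the exponential rate of the minimax probability that a confidence set of given size misses the true parameter. Exclusion corresponds to sets of size $r-1$. This description rests on the abstract of [Tor81], and we have not compared its proof with ours.

Ji, Mishra, Mosonyi, and Wilde [JMMW24, JMMW25] proved a converse bound for finite-dimensional quantum states, which gives further proofs of optimality on finite sample spaces. Park and Lee [PL26] use the theorem of [MNW24] as an input to find the regret exponent of Bayesian decision problems with finitely many states and actions. For the related theorem of Cramér on the real line, Cerf and Petit [CP11] avoid the law of large numbers by other means, namely subadditivity, truncation, and convex duality.

Our moment computation is a variant of the classical Laplace-transform proof of the weak law of large numbers [Fel71, Chapter XIII], which also evaluates a transform at arguments of order $1/n$. The point here is that minimality controls those values directly, so no derivative has to be identified. We know of no earlier proof of the theorem along these lines.

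### C. Paper organization

Section II fixes notation. Section III proves the theorem and then compares the proof with earlier ones. Section IV concludes.

## II. Mathematical background

### A. Antidistinguishability of probability measures

Fix $r\ge2$ and write $[r]:=\{1,\ldots,r\}$. Let $\mathbb S_r$ be the simplex of probability vectors in $\mathbb R^r$, with vertices $\mathbf e_1,\ldots,\mathbf e_r$.

An *ensemble* $\mathcal E=\{(\eta_i,P_i):i\in[r]\}$ consists of probability measures $P_i$ on a measurable space $(\Omega,\mathcal A)$ and prior probabilities $\eta_i>0$ summing to one. Put $\mu:=\sum_i\eta_iP_i$, and let $p_i:\Omega\to[0,\infty)$ be a density of $P_i$ with respect to $\mu$. We write $p_i^{\otimes n}(\omega_1,\ldots,\omega_n):=\prod_k p_i(\omega_k)$.

A decision rule for $n$ samples is a measurable map $\delta:\Omega^n\to\mathbb S_r$, where $\delta_i$ is the probability of excluding $P_i$. Its error probability is $\int d\mu^{\otimes n}\sum_i\delta_i\eta_ip_i^{\otimes n}$. The integrand is at least $\min_i\eta_ip_i^{\otimes n}$, with equality for the rule that excludes the first index attaining this minimum. The optimal error probability is therefore

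$$
\operatorname{Err}_{\mathrm{cl}}(\mathcal E^n)=\int d\mu^{\otimes n}\ \min_{i\in[r]}\eta_i\,p_i^{\otimes n}. \tag{1}
$$

### B. Multivariate classical Chernoff divergence

**Definition 1.** The *Hellinger transform* and the *multivariate Chernoff divergence* of $P_1,\ldots,P_r$ are

$$
\mathbb H_{\mathbf s}:=\int d\mu\ p_1^{s_1}\cdots p_r^{s_r}\quad(\mathbf s\in\mathbb S_r),
\qquad
\xi_{\mathrm{cl}}(P_1,\ldots,P_r):=-\ln\inf_{\mathbf s\in\mathbb S_r}\mathbb H_{\mathbf s}, \tag{2}
$$

with the conventions $0^0=1$ and $-\ln0=+\infty$.

### C. Power means

For a nonnegative random variable $X$ and $t>0$, put $\|X\|_t:=(\mathbb E[X^t])^{1/t}$. Jensen's inequality for the convex function $x\mapsto x^{u/t}$ gives

$$
\|X\|_t\le\|X\|_u\qquad\text{for }0<t\le u. \tag{3}
$$

## III. The optimal error exponent from two moments

**Theorem 2** ([MNW24]). *Let $\mathcal E=\{(\eta_i,P_i):i\in[r]\}$ be an ensemble of arbitrary probability measures on an arbitrary measurable space, with all $\eta_i>0$. Then the following limit exists in $[0,\infty]$ and satisfies*

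$$
\lim_{n\to\infty}-\frac1n\ln\operatorname{Err}_{\mathrm{cl}}(\mathcal E^n)=\xi_{\mathrm{cl}}(P_1,\ldots,P_r).
$$

**Proof.** Put

$$
a_n:=\int d\mu^{\otimes n}\ \min_i p_i^{\otimes n},\qquad h:=\inf_{\mathbf s\in\mathbb S_r}\mathbb H_{\mathbf s}.
$$

By (1), $(\min_i\eta_i)\,a_n\le\operatorname{Err}_{\mathrm{cl}}(\mathcal E^n)\le a_n$. It thus suffices to prove that $a_n^{1/n}\to h$.

*Achievability.* A minimum is at most any weighted geometric mean. Hence, for every $\mathbf s\in\mathbb S_r$,

$$
a_n\le\int d\mu^{\otimes n}\ \prod_i\big(p_i^{\otimes n}\big)^{s_i}=\mathbb H_{\mathbf s}^{\,n}.
$$

So $a_n^{1/n}\le h$, and we may assume from now on that $h>0$.

*Optimality.* Define

$$
D:=\{\omega:\min_ip_i(\omega)>0\},\qquad H(\mathbf s):=\int_Dd\mu\ p_1^{s_1}\cdots p_r^{s_r}.
$$

On $D$ the integrand is continuous in $\mathbf s$ and at most $\sum_ip_i$, so $H$ is continuous on $\mathbb S_r$ by dominated convergence. Also $H(\mathbf s)\le\mathbb H_{\mathbf s}$, with equality on the dense set where all $s_i>0$. Hence the minimum of $H$ on the compact set $\mathbb S_r$ equals $h$.

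Let $\mathbf s^*$ be a minimizer of $H$, and define on $D$

$$
q:=\frac1h\,p_1^{s_1^*}\cdots p_r^{s_r^*},\qquad L_i:=\frac{p_i}{q}.
$$

Then $q$ is the strictly positive density of a probability measure $Q$ on $D$. Under $Q$, minimality gives, for $0<t\le1$,

$$
\mathbb E[L_i^t]=\int_Dd\mu\ q^{1-t}p_i^t=h^{t-1}H\big((1-t)\mathbf s^*+t\mathbf e_i\big)\ge h^t. \tag{4}
$$

By (4) and (3),

$$
h\le\|L_i\|_t\le\|L_i\|_1=P_i(D)\le1.
$$

Being monotone and bounded, $\|L_i\|_t$ has a finite limit as $t\searrow0$.

Now let $n\ge2$, draw $\omega_1,\ldots,\omega_n$ independently from $Q$, and set

$$
Y_{i,n}:=\big(L_i(\omega_1)\cdots L_i(\omega_n)\big)^{1/n}.
$$

By independence, $\mathbb E[Y_{i,n}]=(\mathbb E[L_i^{1/n}])^n$ and $\mathbb E[Y_{i,n}^2]=(\mathbb E[L_i^{2/n}])^n$. Therefore

$$
\mathbb E[Y_{i,n}]=\|L_i\|_{1/n}\ge h,
\qquad
\operatorname{Var}(Y_{i,n})=\|L_i\|_{2/n}^2-\|L_i\|_{1/n}^2\xrightarrow[n\to\infty]{}0. \tag{5}
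$$

The bound on the means gives, pointwise,

$$
\min_iY_{i,n}\ge h-\sum_i\big|Y_{i,n}-\mathbb E[Y_{i,n}]\big|. \tag{6}
$$

On $D^n$ we have $p_i^{\otimes n}=Y_{i,n}^n\,q^{\otimes n}$, so $a_n\ge\mathbb E[(\min_iY_{i,n})^n]$. Applying (3), then (6), and then (3) once more, we obtain

$$
a_n^{1/n}\ \ge\ \Big\|\min_iY_{i,n}\Big\|_n\ \ge\ \mathbb E\Big[\min_iY_{i,n}\Big]\ \ge\ h-\sum_{i\in[r]}\sqrt{\operatorname{Var}(Y_{i,n})}. \tag{7}
$$

The right-hand side tends to $h$ by (5). $\qquad\blacksquare$

### A. Roots versus logarithms of likelihood ratios

The proof in [MNW24] applies the law of large numbers to log-likelihood ratios. It must therefore show that they are integrable under the tilted measure and bound their means, which it does by identifying the means with derivatives. The roots $Y_{i,n}$ are automatically square integrable, and their moments come from values of $H$ on the simplex. The table shows what this saves.

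| Step in [MNW24] | In the proof above |
|---|---|
| Smoothness and convexity of $\ln H$, from the theory of exponential families | Only continuity of $H$ is used |
| One-sided derivatives as expectations of log-likelihood ratios (Appendix A) | Not needed |
| First-order conditions, with two cases and a reparametrization of the simplex | Inequality (4) |
| Law of large numbers and restriction to a typical set | The two moments in (5), used in (7) |
| A second argument, with conditional densities, for unequal supports (Appendix B) | Not needed once integrals are taken over $D$ |

Concentration is still present, since (5) is a weak law for geometric means. It is proved on the spot, however, and its limit never has to be identified.

The divergence-radius proof of [JMMW25] is also brief, but it rests on three earlier results:

1. the strong converse of Stein's lemma, or, to control the limit superior, properties of Rényi divergences of order greater than one;
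2. a minimax theorem;
3. a variational formula for $-\ln\mathbb H_{\mathbf s}$ in terms of relative entropies.

That proof has the merit of applying to quantum states, but its classical case covers only finite sample spaces. The proof above uses none of the three results.

The following ensemble, taken from [MNW24], shows how unequal supports and a boundary minimizer pass through the argument.

**Example 3.** Let $P_1$, $P_2$, $P_3$ be uniform on $\{x,y\}$, $\{x,z\}$, $\{x,y,z\}$, respectively. Then $D=\{x\}$ and $H(\mathbf s)=2^{-s_1-s_2}3^{-s_3}$. The minimum $h=1/3$ is attained at the vertex $\mathbf e_3$, although $\mathbb H_{\mathbf e_3}=1$. The measure $Q$ is the point mass at $x$, and $(L_1,L_2,L_3)=(1/2,1/2,1/3)$. All variances vanish, so (7) and achievability give $a_n=3^{-n}$.

## IV. Conclusion

**Summary.** For finitely many probability measures with a strictly positive prior, the optimal error exponent for antidistinguishability follows from one change of measure and the first two moments of the $n$th roots of the likelihood ratios. No assumption on the sample space or the supports is needed.

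**Future directions.** The proof takes a pointwise minimum of likelihood ratios, so it gives no result for noncommuting quantum states. It would be interesting to know whether an operator version of (7) can improve the converse bounds of [JMMW24, JMMW25].

## References

[Che52] H. Chernoff. A measure of asymptotic efficiency for tests of a hypothesis based on the sum of observations. *The Annals of Mathematical Statistics*, 23(4):493–507, 1952.

[CP11] R. Cerf and P. Petit. A short proof of Cramér's theorem in $\mathbb R$. *The American Mathematical Monthly*, 118(10):925–931, 2011. arXiv:1002.3496.

[Fel71] W. Feller. *An Introduction to Probability Theory and Its Applications*, Volume II. Wiley, second edition, 1971.

[JMMW24] K. Ji, H. K. Mishra, M. Mosonyi, and M. M. Wilde. Barycentric bounds on the error exponents of quantum hypothesis exclusion, 2024. arXiv:2407.13728.

[JMMW25] K. Ji, H. K. Mishra, M. Mosonyi, and M. M. Wilde. Converse bounds for quantum hypothesis exclusion: A divergence-radius approach. In *Proceedings of the IEEE International Symposium on Information Theory*, 2025. arXiv:2501.09712.

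[MNW24] H. K. Mishra, M. Nussbaum, and M. M. Wilde. On the optimal error exponents for classical and quantum antidistinguishability. *Letters in Mathematical Physics*, 114:76, 2024. arXiv:2309.03723. Our comparison refers to the arXiv version in which Theorem 6 treats mutually absolutely continuous measures and Theorem 7 the general case.

[NS09] M. Nussbaum and A. Szkoła. The Chernoff lower bound for symmetric quantum hypothesis testing. *The Annals of Statistics*, 37(2):1040–1057, 2009.

[PL26] H.-Y. Park and S.-H. Lee. Optimal regret exponents for Bayesian statistical decision problems, 2026. arXiv:2606.08895.

[Tor81] E. N. Torgersen. Measures of information based on comparison with total information and with total ignorance. *The Annals of Statistics*, 9(3):638–657, 1981.
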